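# Matchings in Multicolored Dense Networks for Interior Requirement Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the edges of a graph on $2n$ nodes carry cost vectors in $\{0,\ldots,W\}^q$. We seek a *solution matching*, a perfect matching whose cost is exactly a given vector $r$. This includes prescribing the number of edges of each of $q+1$ colors. The graph may be complete bipartite or complete. It may also be any graph whose minimum degree exceeds $n/2$ (balanced bipartite case) or $n$ (general case) by at least $C_qW^q$, where $C_q$ depends only on $q$. The vector $r$ must lie at distance at least $C_qW^{q+1}$ inside the convex hull of the costs of perfect matchings.

Under these assumptions we prove that the only obstruction to a solution matching is a congruence modulo one lattice, and that this congruence is decided by the edges at no more than $C_qW^q$ nodes. For every fixed $q$ the order $W^{q+1}$ is best possible. For fixed $q$ and $W$, existence is decided deterministically in $O(n^2)$ time, and a solution matching is found in polynomial time. For $q=1$ and fixed $W$ we obtain polynomial time on these graphs for every $r$.

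**Key words** assignment problem, exact matching, several colors, bounded integer costs, lattice.

## 1 Introduction

Let $G$ be a graph on $2n$ nodes with a cost $c(e)\in\{0,\ldots,W\}^q$ on each edge $e$, where $q,W\ge1$. Given a *requirement vector* $r\in\mathbb Z^q$, we look for $x=(x_e)$ satisfying

$$\sum_{e\ni v}x_e=1\quad\text{for every node }v, \tag{1}$$

$$\sum_e c(e)\,x_e=r, \tag{2}$$

$$x_e\in\{0,1\}\quad\text{for every edge }e. \tag{3}$$

With $G=K(n,n)$ and $q=1$ this asks for an assignment of specified cost. To prescribe the numbers of edges of $q+1$ colors, give the first $q$ colors the unit vectors as costs and the last color cost $0$.

Karzanov [13] settled the case of two colors, $q=W=1$, in complete and complete bipartite graphs. Yi, Murty and Spera [18] gave a simpler proof for $K(n,n)$ and an $O(n^{2.5})$ algorithm. Their main theorem (Theorem 3 of [18]) says that for $2\le r\le n-2$, if each color has a large enough matching, a solution can fail to exist only for a parity reason.

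For two colors in an arbitrary graph, (1)–(3) is the exact matching problem [16], which has a randomized polynomial algorithm [15]. Deterministic polynomial algorithms for further dense classes, again with two colors, appear in [5, 6]. For $q=1$, the $\ell$th smallest attainable cost can be found in time $n^{O(\ell)}$ [4]. For more colors, Hogan, Scott and Tsarev [12] study nearly balanced perfect matchings and give modular examples in which exact balance is impossible.

Two recent preprints concern the general problem. Goel [8] derives deterministic time $2^{n^{o(1)}}$ from new lower bounds for the permanent. Du [1] announces a polynomial algorithm for bipartite graphs, which would give polynomial solvability of the bipartite case of (1)–(3) for fixed $q$ and $W$. Neither result describes the set of attainable $r$, and we use neither.

In this paper we extend the theorem of [18] to any number of colors, to integer costs, and to incomplete and nonbipartite graphs of large minimum degree. Put

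$$\Gamma=(30q^2W)^q,\qquad K=51\,\Gamma .$$

Suppose that $G$ is complete bipartite or complete, or that its minimum degree satisfies (4) below. Suppose also that $r$ lies at distance at least $KW$ inside the convex hull of the attainable costs. We prove the following.

- A solution matching exists iff one exists modulo a certain lattice of index at most $\Gamma$. The lattice does not depend on $r$ (Theorem 1).
- For fixed $q$, the distance $KW=O(W^{q+1})$ is optimal up to a constant factor. The degree bound is optimal up to an additive term independent of $n$, already for $q=1$ (Theorem 2).
- Existence can be decided deterministically in time $O(q\Gamma n^2)+2^{O(\Gamma)}$ (Theorem 3). For $q=1$ a solution is found in time $O(n^{2.5}\log (nW))+2^{O(W)}$ (Theorem 4).

For $q=1$, the remaining values of $r$ are solved in time $n^{O(W^2)}$. For $q\ge2$ we do not treat vectors near the boundary, where three colors already encode exact matching in an arbitrary graph. Our constants are large, so for $q=W=1$ on complete graphs the results of [13, 18] remain more precise.

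## 2 Some Preliminaries

Either $G$ is bipartite with two *sides* of $s=n$ nodes each, or we regard all its nodes as one side of $s=2n$ nodes. Throughout Sections 2 to 4 we assume

$$\text{every node has degree at least } s/2+K. \tag{4}$$

Any two nodes on the same side then have at least $2K$ common neighbors.

We write $\|\cdot\|$ for the maximum norm and $B(t)=[-t,t]^q$. For a graph $H$, let $Q(H)$ be the convex hull of the costs $c(M)$ of its perfect matchings. The *depth* of $r\in Q(G)$ is the largest $t$ with $r+B(t)\subseteq Q(G)$. An integer vector is *interior* if its depth is at least $KW$.

Since $Q(G)\subseteq[0,nW]^q$, an interior vector can exist only if $n\ge2K$. So for complete bipartite and complete graphs, (4) holds whenever there is an interior vector.

**PROBLEM 1** Input: $G$ satisfying (4), the costs $c$, and an interior vector $r$. Output: a solution matching, or the conclusion that there is none.

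We use two classical results.

**Splitting theorem** [17]. *Given $p$ nonatomic probability measures on an interval and $\lambda\in[0,1]$, some union of at most $p$ subintervals has measure $\lambda$ under each of them.*

**Steinitz lemma** [10]. *Vectors in $\mathbb R^q$ of norm at most $V$ and with sum $0$ can be ordered so that every partial sum has norm at most $qV$.*

**Definition 1:** A *switch* is a cycle of length 4 or 6. Its two perfect matchings are its *halves*. Its *values* are the two differences between the costs of its halves, and they have norm at most $3W$. For a set $X$ of nodes, $\Lambda(X)\subseteq\mathbb Z^q$ is the lattice generated by the values of all switches in $G-X$.

For example, let $q=1$ and let all costs in $K(n,n)$ be divisible by 3, except for one edge of cost 1. Then $\Lambda(\emptyset)\not\subseteq3\mathbb Z$, yet no perfect matching has cost $2$ modulo $3$. This is why we allow an exceptional set $X$.

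**LEMMA 1** *Let $|X|\le16\Gamma$. In $O(qn^2)$ time one can find a list of $O(n^2)$ switches in $G-X$ whose values generate $\Lambda(X)$, and integer vectors $a_v$ and $b$ such that*

$$c(uv)\equiv a_u+a_v+b \pmod{\Lambda(X)}\quad\text{for every edge } uv \text{ of } G-X. \tag{5}$$

**Proof.** We work in $G-X$. Fix a root on each side. For a node $u$ other than the root $o$ of its side, fix a set $P_u$ of four common neighbors of $u$ and $o$, and fix $x_u\in P_u$. Put $a_u=c(ux_u)-c(ox_u)$ and $a_o=0$. For every common neighbor $x$ of $u$ and $o$, the vector

$$c(ux)-c(ox)-a_u \tag{6}$$

is either $0$ or a value of the 4-cycle $u,x,o,x_u$.

Put $g(uv)=c(uv)-a_u-a_v$. Let $u,u'$ be distinct neighbors of a node $w$, let $o$ be the root of their side, and assume $w\ne o$. We claim that $g(uw)-g(u'w)$ is a sum of at most three switch values.

If $u$ or $u'$ is $o$, this follows from (6). Otherwise choose $x\in P_u\setminus\{w,u'\}$ and $x'\in P_{u'}\setminus\{w,u,x\}$. Then $u,w,u',x',o,x$ is a 6-cycle with value

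$$[c(uw)-c(u'w)]+[c(u'x')-c(ox')]-[c(ux)-c(ox)].$$

By (6), this differs from $g(uw)-g(u'w)$ by at most two values of 4-cycles. The claim follows.

For each $w$, except the root when there is only one side, fix one neighbor $u'$ and list these switches for all other neighbors $u$. Let $\Lambda^*$ be the lattice generated by their values. Modulo $\Lambda^*$, the function $g$ is constant on the edges at each such $w$.

The graph $G-X$ is connected, and it stays connected when a root is deleted, because nodes on the same side have many common neighbors. Hence $g$ is congruent to one vector $b$ on all edges, which is (5) with $\Lambda^*$ in place of $\Lambda(X)$. The two halves of a switch cover the same nodes with the same number of edges, so every switch value lies in $\Lambda^*$. Thus $\Lambda^*=\Lambda(X)$.

Each $P_u$ is found in $O(n)$ time, and each listed switch and its value in $O(q)$ time. ∎

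**Definition 2:** A *core* for $X$ is a matching that covers $X$ and all of whose edges meet $X$. With $a_v,b$ as in Lemma 1 and $a_x=0$ for $x\in X$, put

$$\bar c(uv)=c(uv)-a_u-a_v-b,\qquad \kappa=nb+\sum_v a_v .$$

The core $N$ *fits* $r$ if $\kappa+\bar c(N)\equiv r\pmod{\Lambda(X)}$.

Every perfect matching $M$ contains exactly one core $N$, and (5) gives

$$c(M)=\kappa+\bar c(M)\equiv\kappa+\bar c(N)\pmod{\Lambda(X)}. \tag{7}$$

We need two more constants,

$$\varepsilon=5q(q+1)W,\qquad T=\varepsilon+3qW .$$

**LEMMA 2** *If $\Lambda(X)$ has rank $q$ and index $D$ in $\mathbb Z^q$, then $D\cdot|\Lambda(X)\cap B(T)|\le\Gamma$. In particular $D\le\Gamma$.*

**Proof.** Choose $q$ linearly independent switch values in $\Lambda(X)$. By subtracting integer multiples of them, each class modulo $\Lambda(X)$ gets a representative in $B(3qW/2)$. The sums of a representative and a point of $\Lambda(X)\cap B(T)$ are distinct integer points of $B(T+3qW/2)$. There are at most $(2T+3qW+1)^q\le(30q^2W)^q$ such points. ∎

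## 3 Some Procedures

For a matching $F$, let $G-F$ be the graph obtained by deleting the nodes of $F$. In Procedures 1 and 2, $H=G-F$ where $F$ has at most $17\Gamma$ edges. By (4), every node of $H$ has degree at least $s/2$ in $H$.

**PROCEDURE 1: To complete a matching of $H$.**

Take two exposed nodes $u,v$, on opposite sides in the bipartite case. If one of them has an exposed neighbor, add that edge.

Otherwise consider the mates of the neighbors of $u$, and the neighbors of $v$. These are two sets of at least $s/2$ matched nodes on one side, and that side has fewer than $s$ matched nodes. So the sets meet, and there is a matching edge $xy$ such that $ux$ and $yv$ are edges. Replace $xy$ by these two edges.

Each step takes $O(n)$ time. Repeating it, a matching that is $t$ edges short of perfect becomes perfect while losing at most $t$ of its edges.

**LEMMA 3** *If $r$ is interior and $F$ is a matching with $m\le17\Gamma$ edges, then*

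$$r-c(F)+B(KW-3mW)\subseteq Q(G-F).$$

**Proof.** Let $u\in\mathbb R^q$. Since $r$ is interior, $G$ has a perfect matching $M$ with $u\cdot c(M)\ge u\cdot r+KW\|u\|_1$.

Delete from $M$ the at most $2m$ edges that meet nodes of $F$. What remains is at most $m$ edges short of a perfect matching of $G-F$. Complete it to $M'$ by Procedure 1. The perfect matchings $M$ and $F\cup M'$ share all but at most $3m$ edges, so their costs differ by at most $3mW$ in norm. Therefore

$$u\cdot c(M')\ge u\cdot(r-c(F))+(KW-3mW)\|u\|_1 .$$

As $u$ is arbitrary and $Q(G-F)$ is closed and convex, the inclusion follows. ∎

**LEMMA 4** *If an interior vector exists and $|X|\le16\Gamma$, then $\Lambda(X)$ has rank $q$.*

**Proof.** Let $N$ be the core of some perfect matching. It has at most $16\Gamma$ edges, so by Lemma 3, $Q(G-N)$ contains a cube of positive size. By (5), the costs of all perfect matchings of $G-N$ are congruent modulo $\Lambda(X)$. So $\Lambda(X)$ lies in no hyperplane. ∎

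**PROCEDURE 2: To round a point of $Q(H)$ to a perfect matching.**

First let $M,M'$ be perfect matchings of $H$ and let $\lambda\in[0,1]$. Orient each cycle of $M\triangle M'$, and pair each edge of $M$ on it with the next edge, which is in $M'$. Number the pairs $(e_i,e_i')$, $i=1$ to $m$, cycle after cycle and in order along each cycle. Put $d_i=c(e_i')-c(e_i)$.

Choose $J\subseteq\{1,\ldots,m\}$, consisting of at most $q+1$ runs of consecutive indices, such that

$$\Big\|\sum_{i\in J}d_i-\lambda\,(c(M')-c(M))\Big\|\le(q+1)W. \tag{8}$$

In $M$, replace $e_i$ by $e_i'$ for all $i\in J$, and call the resulting edge set $M_J$. Whenever a pair in $J$ is followed around its cycle by a pair outside $J$, delete the edge $e_i'$ of the first pair. Complete the result by Procedure 1.

For a general $y\in Q(H)$, write $y$ as a convex combination of the costs of $q+1$ perfect matchings, by Carathéodory's theorem. Merge these matchings one at a time, using the step above $q$ times.

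**LEMMA 5** *A set $J$ as in (8) exists, and Procedure 2 yields a perfect matching of $H$ whose cost is within $\varepsilon$ of $y$.*

**Proof.** We may assume $m\ge1$. Define $d(t)=d_i$ on $(i-1,i]$. Apply the splitting theorem on $[0,m]$ to Lebesgue measure and to the $q$ measures whose densities are the coordinates of $d(t)$ increased by $W+1$, all normalized. This gives at most $q+1$ intervals over which $d$ has integral $\lambda\sum_i d_i$. Rounding their endpoints to nearest integers changes the integral by at most $(q+1)W$ in norm. This proves (8).

A node is covered twice by $M_J$ exactly when a pair $i\in J$ is followed around its cycle by a pair outside $J$. In that event either $i$ ends a run of $J$, or $i$ is the last pair of its cycle and a run of $J$ begins inside that cycle. So at most $2(q+1)$ edges are deleted, and a matching remains.

Procedure 1 deletes at most as many edges again. The final matching has the same number of edges as $M_J$, so its cost is within $4(q+1)W$ of $c(M_J)$. By (8), it is within $5(q+1)W$ of $(1-\lambda)c(M)+\lambda c(M')$.

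Taking convex combinations does not increase earlier errors. So the total error after $q$ steps is at most $5q(q+1)W=\varepsilon$. ∎

In Procedures 3 and 4, $|X|\le14\Gamma$, and $\Lambda(X)$ has rank $q$ and index $D$.

**PROCEDURE 3: To make a core $N$ movable.**

A *move* is a pair $(x,w)$, where $x\in X$ has its mate $p(x)$ outside $X$, and $w$ is a neighbor of $x$ not covered by $N$. Performing the move replaces the edge $xp(x)$ by $xw$. Its *shift* is $\bar c(xw)-\bar c(xp(x))$, taken in $\mathbb Z^q/\Lambda(X)$.

Start with $A=\{0\}\subseteq\mathbb Z^q/\Lambda(X)$. Look for a move that shares no node with the moves reserved so far and whose shift $h$ satisfies $A+h\ne A$. Reserve it, and replace $A$ by $A\cup(A+h)$. Stop when there is no such move. Let $Z$ consist of the nodes $w$ and $p(x)$ of all reserved moves.

**LEMMA 6** *We have $|Z|\le2D$. If $Y$ is any set of at most $6\Gamma$ nodes disjoint from $X\cup Z$, there is a core $N'$ that avoids $Y$ and satisfies $\bar c(N')\equiv\bar c(N)\pmod{\Lambda(X)}$.*

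**Proof.** Each reserved move enlarges $A$, so fewer than $D$ moves are reserved. The final $A$ is the set of subset sums of their shifts.

Suppose $p(x)\in Y$. Then $x$ belongs to no reserved move, since $Y\cap Z=\emptyset$. For each such $x$ perform a move $(x,w)$, choosing distinct nodes $w$ outside $Y\cup Z$. The nodes to be avoided are those of $N$, of $Z$, of $Y$, and the earlier choices. They number at most $28\Gamma+2\Gamma+6\Gamma+6\Gamma<K$, so the choices are possible.

By the stopping rule, each of these shifts leaves $A$ invariant, and hence so does their sum $h$. Since $0\in A$, we get $-h\in A$. Now perform a set of reserved moves with total shift $-h$. Their new nodes lie in $Z$, so the resulting core avoids $Y$. ∎

**PROCEDURE 4: To collect switches that correct a small error.**

Start with $Y=\emptyset$ and $R=\{0\}\subseteq\mathbb Z^q$. Form the list of Lemma 1 for the set $X\cup Z\cup Y$. Look for a listed switch with a value $v$ such that

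$$(R+v)\cap B(T)\not\subseteq R .$$

If there is one, collect it. Choose as its *base half* the half whose replacement by the other half adds $v$ to the cost. Add its nodes to $Y$, add $(R+v)\cap B(T)$ to $R$, and repeat with a new list. Otherwise stop, and put $X'=X\cup Z\cup Y$.

**LEMMA 7** *Fewer than $\Gamma/D$ switches are collected. Every $z\in\Lambda(X')\cap B(\varepsilon)$ is the change in cost caused by replacing the base halves of some of them.*

**Proof.** The collected switches are node disjoint, and every element of $R$ is a subset sum of their chosen values. The set $R$ grows at each step and stays inside $\Lambda(X)\cap B(T)$. Lemma 2 gives the bound on the number of switches. If $|X\cup Z\cup Y|\le16\Gamma$ throughout, Lemma 1 applies at every step. This is ensured by condition (9) below, which we assume whenever the procedure is used.

Write $z$ as a sum of values of switches in the last list, with repetitions allowed. Adjoin $k$ copies of $-z/k$, with $k$ so large that these have norm at most $3W$. Order all the vectors by the Steinitz lemma, and then omit the adjoined ones.

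Each partial sum of the remaining vectors is within $3qW$ of a point on the segment from $0$ to $z$, so it lies in $B(T)$. By the stopping rule and induction, each partial sum lies in $R$. In particular $z\in R$. ∎

## 4 Conditions for the Existence of a Solution Matching

In this section an interior vector is assumed to exist.

**Definition 3:** Put $\varphi(D)=2D+12\Gamma(1-1/D)$. A set $X$ is *admissible* if $\Lambda(X)$ has rank $q$ and its index $D$ satisfies

$$|X|\le\varphi(D). \tag{9}$$

The function $\varphi$ is increasing, and $D\le\Gamma$ by Lemma 2. So an admissible set has at most $14\Gamma$ nodes. The empty set is admissible by Lemma 4. For admissible $X$, the bounds $|Z|\le2D$ and $|Y|\le6\Gamma/D$ give, at every stage of Procedure 4,

$$|X\cup Z\cup Y|\le\varphi(D)+2D+6\Gamma/D=\varphi(2D)\le16\Gamma. \tag{10}$$

**LEMMA 8** *Let $X$ be admissible with index $D$, let $r$ be interior, and let $N$ be a core that fits $r$. Apply Procedures 3 and 4.*

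(i) *If $\Lambda(X')\ne\Lambda(X)$, then $X'$ is admissible and its index is at least $2D$.*

(ii) *If $\Lambda(X')=\Lambda(X)$, then a solution matching exists.*

**Proof.** By (10) and Lemma 4, $\Lambda(X')$ has rank $q$. It is a sublattice of $\Lambda(X)$, because $X'\supseteq X$. If it is a proper sublattice, its index $D'$ is at least $2D$. Then (10) gives $|X'|\le\varphi(D')$, which proves (i).

For (ii), Lemma 6 provides a core $N'$ that fits $r$ and avoids $Y$. Let $F$ consist of $N'$ and the base halves of the collected switches. This is a matching with at most $14\Gamma+3\Gamma=17\Gamma$ edges. Since $K=3\cdot17\Gamma$, Lemma 3 gives $r-c(F)\in Q(G-F)$.

By Lemma 5, $G-F$ has a perfect matching $M$ such that

$$z=r-c(F\cup M)\in B(\varepsilon).$$

The core of the perfect matching $F\cup M$ is $N'$. So (7) gives $z\in\Lambda(X)=\Lambda(X')$. By Lemma 7, replacing some of the base halves in $F\cup M$ adds exactly $z$ to the cost. The result is a solution matching. ∎

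**Theorem 1.** *Let $G$ be complete bipartite with equal sides, or complete, or any graph satisfying (4), and suppose that an interior vector exists. There is a set $X$ of at most $14\Gamma$ nodes such that $\Lambda(X)$ has index at most $\Gamma$ and, for every interior $r$, the following are equivalent.*

(a) *$G$ has a perfect matching of cost $r$.*

(b) *$G$ has a perfect matching whose cost is congruent to $r$ modulo $\Lambda(X)$.*

(c) *Some core for $X$ fits $r$.*

**Proof.** Take an admissible $X$ of largest index. Clearly (a) implies (b), and (b) implies (c) by (7). Given (c), apply Lemma 8. Case (i) contradicts the choice of $X$, so case (ii) holds and gives (a). ∎

**Corollary.** *Under the assumptions of Theorem 1, suppose $\Lambda(Y)=\mathbb Z^q$ for every set $Y$ of at most $6\Gamma$ nodes. Then every interior vector is the cost of a perfect matching.*

**Proof.** Apply Lemma 8 with $X$ and $N$ empty. Then $Z=\emptyset$ and $X'=Y$ has at most $6\Gamma$ nodes, so case (ii) holds. ∎

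## 5 Sharpness of the Conditions

**Theorem 2.** (i) *Fix $q$. For all sufficiently large $W$ and every $m$, there are costs in $\{0,\ldots,W\}^q$ on some $K(n,n)$ and an integer vector $r$ of depth at least $(W/4)^{q+1}$ with the following properties. No solution matching exists. Yet for every lattice of index at most $m$, some perfect matching has cost congruent to $r$ modulo that lattice.*

(ii) *For every $h\ge2$ there are arbitrarily large bipartite graphs, with $n$ nodes on each side, minimum degree $(n-h)/2$ and $0$–$1$ costs, in which the attainable costs are exactly $0$ and $h$.*

**Proof.** (i) For large $W$ there are distinct primes $p_1,\ldots,p_q$ in $[W/2,W]$. Let $P$ be their product, and let $v_i$ be $p_i$ times the $i$th unit vector. Put

$$u=(p_1-1,\ldots,p_q-1),\qquad r=(P-1)u-v_1 .$$

Take $t\ge\max(m,2\|r\|)$, $k=(q+1)t$ and $n=2k$. On one side, label $t$ nodes with each of $u,v_1,\ldots,v_q$, and label the other $k$ nodes with $0$. On the other side, mark $k$ nodes. An edge at a marked node costs the label of its other end, and all other edges cost $0$.

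The attainable costs are exactly the vectors $ju+\sum_i j_iv_i$ with integer coefficients between $0$ and $t$. So $Q(G)$ contains the box $\prod_i[0,tp_i]$, and $r$ has depth at least

$$\min_i r_i\ge(P-1)(W/2-1)-W\ge(W/4)^{q+1}$$

when $W$ is large.

Suppose $r=ju+\sum_i j_iv_i$ with nonnegative integer coefficients. The $i$th coordinate gives $j\equiv-1\pmod{p_i}$ for each $i$, so $j\ge P-1$. The first coordinate of the right side then exceeds $r_1$, a contradiction.

On the other hand, a lattice of index $D\le m$ contains $D\mathbb Z^q$. Reducing the coefficients $P-1$ and $-1$ of $r$ modulo $D$ gives an attainable vector congruent to $r$.

(ii) Let the sides be $A_0\cup A_1\cup A_2$ and $B_0\cup B_1\cup B_2$, with $|A_0|=|B_0|=h$ and the other four sets of size $(n-h)/2$. Join $A_0\cup A_1$ completely to $B_1$, and $A_2$ completely to $B_0\cup B_2$, all at cost $0$. On $A_0\cup B_0$ put a cycle of length $2h$ whose costs alternate between $0$ and $1$.

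Every perfect matching matches $A_1$ with $B_1$ and $B_2$ with $A_2$. So it uses one of the two perfect matchings of the cycle, and its cost is $0$ or $h$. ∎

In (ii), take $q=W=1$ and $h=2K+\Gamma$. For every $D\le\Gamma$, some interior $r$ is divisible by $D$, although no interior $r$ is attainable. So the conclusion of Theorem 1 fails when the minimum degree is a constant below $n/2$.

The boundary of $Q(G)$ also contains the general exact matching problem. Given any red–blue graph, fill in the missing edges with a third color and require that none of them be used. For $q=1$ and a target of $k$ red edges, give the missing edges cost $W=k+1$ instead. An algorithm with running time $f(W)n^{O(1)}$ for all $r$ would therefore make exact matching deterministically fixed-parameter tractable in $k$.

## 6 Algorithm for Interior Requirement Vectors

We now solve Problem 1. Start with $X=\emptyset$.

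**Step 1:**

Compute $\Lambda(X)$, $\bar c$ and $\kappa$ by Lemma 1. Search for a core $N$ that fits $r$. If there is none, then by (7) no solution matching exists. Terminate.

**Step 2:**

Apply Procedures 3 and 4. If $\Lambda(X')\ne\Lambda(X)$, replace $X$ by $X'$ and return to Step 1. Otherwise a solution matching exists. If only the decision is wanted, terminate.

**Step 3:**

Form $F$ as in the proof of Lemma 8. Apply Procedure 2 to the point $r-c(F)$ in $G-F$. Remove the remaining error with the collected switches, and terminate with a solution matching.

By Lemma 8, $X$ stays admissible and its index at least doubles on each return to Step 1. So the algorithm stops after at most $1+\log_2\Gamma$ rounds, with the correct answer.

## 7 Computational complexity analysis

We count arithmetic operations on numbers of $O(\log(nW))$ bits as single steps.

**Theorem 3.** *Let $G$ be as in Theorem 1 and let $r$ be interior. The existence of a solution matching can be decided deterministically in time $O(q\Gamma n^2)+2^{O(\Gamma)}$. If one exists, it can be found in additional time $n^{O(q)}$.*

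**Proof.** A round with index $D$ uses Lemma 1 a total of $O(\Gamma/D)$ times. The indices at least double, so there are $O(\Gamma)$ uses altogether, at total cost $O(q\Gamma n^2)$.

Each list contains at most $(6W+1)^q\le\Gamma$ distinct values. Once these are tabulated, the work on $R$, the lattice computations, and each operation in $\mathbb Z^q/\Lambda(X)$ take time polynomial in $\Gamma$.

The search in Step 1 is by dynamic programming. A state consists of the subset of $X$ already covered and the class of the reduced cost $\bar c$ accumulated so far. There are at most $2^{14\Gamma}\Gamma$ states. First process the edges inside $X$. Then process the nodes outside $X$ one at a time, either skipping the node or matching it to an uncovered neighbor in $X$. This takes time $2^{O(\Gamma)}n$, which also bounds the time for Procedure 3. Over all rounds these parts cost $2^{O(\Gamma)}n\le n^2+2^{O(\Gamma)}$.

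In Step 3, linear programming over the perfect matching polytope gives a point of cost $r-c(F)$, and decomposes it into perfect matchings, in polynomial time [11]. Carathéodory's reduction then leaves at most $q+1$ of them. Each set $J$ in Procedure 2 is found by trying the $n^{O(q)}$ choices of endpoints. Since $\Gamma\le n$, all remaining work is polynomial in $n$. ∎

The assumption that $r$ is interior can itself be checked by linear programming, by testing whether the $2^q$ corners of $r+B(KW)$ lie in $Q(G)$.

**Theorem 4.** *Let $q=1$. Let $G$ be complete bipartite with equal sides, or complete, or of minimum degree at least $s/2+1530W$. Let $L$ and $U$ be the least and greatest costs of a perfect matching.*

(i) *There is a positive integer $d\le3W$ such that, for*

$$L+1530W^2\le r\le U-1530W^2,$$

*a solution matching exists iff some perfect matching has cost congruent to $r$ modulo $d$. For these $r$, (1)–(3) can be solved deterministically in time $O(n^{2.5}\log(nW))+2^{O(W)}$.*

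(ii) *For all other $r$, (1)–(3) can be solved deterministically in time $n^{O(W^2)}$.*

**Proof.** (i) Here $\Gamma=30W$ and $K=1530W$, so the stated range consists of the interior values. We may assume it is nonempty. The lattice of Theorem 1 is $d\mathbb Z$ for some $d$. It contains a nonzero switch value, so $d\le3W$.

In Step 3, take $M$ and $M'$ to be perfect matchings of least and greatest cost in $G-F$. These, like $L$ and $U$, are found in time $O(n^{2.5}\log(nW))$ [2]. The partial sums of the $d_i$ change by at most $W$ at a time. So some initial segment $J$ satisfies (8), and it is found in linear time. Finally, $Wn^2\le n^{2.5}+W^5$, so the bound of Theorem 3 is absorbed.

(ii) We may assume $L\le r\le U$. Replacing $c$ by $W-c$ if necessary, we may also assume $r<L+1530W^2$. If $r$ is attainable, it is the $\ell$th smallest attainable cost for some $\ell\le1530W^2$.

By Theorem 9 of [4], in any weighted graph the $\ell$th smallest attainable cost is the least cost of a perfect matching containing some suitable set of at most $2(\ell-1)$ edges. Try all sets of at most $3060W^2$ edges. ∎

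## 8 Acknowledgements

Several ideas above come from earlier work.

- Switches generalize the $2\times2$ subgraphs of Yi, Murty and Spera [18].
- Cutting alternating cycles by the splitting theorem, as in Procedure 2, follows Grandoni, Ravi, Singh and Zenklusen [9].
- Enlarging a set of subset sums until it becomes periodic is a classical device of additive number theory. Setting aside the few items that violate a common divisor is used for dense subset sum by Galil and Margalit [7].
- The use of the Steinitz lemma in Lemma 7 follows Eisenbrand and Weismantel [3].
- Reserving switches in advance is a form of the absorbing method. The division into convex and lattice obstructions parallels the space and divisibility barriers of Keevash and Mycroft [14].
- The example in Theorem 2(i) is a vector form of the Frobenius coin problem.
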